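# A Short Proof of (2 − ε)-Approximability for Prize-Collecting Steiner Tree and TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the prize-collecting Steiner tree (PCST) and metric traveling salesman (PCTSP) problems, one builds a tree or a tour and pays for its edges, plus a penalty for each node it misses. Archer, Bateni, Hajiaghayi and Karloff showed that both problems can be approximated within a constant smaller than 2. Their proof rests on a detailed study of the clusters grown by the Goemans–Williamson algorithm.

We give a short proof that uses this algorithm only through its classical guarantee. We arrange its output along a path and select terminals by one scan of prefix sums. The resulting ratios, below 1.992 for PCST and below 1.99 for metric PCTSP, slightly improve on those in the original manuscript, though not on later work.

## 1 Introduction

An instance of either problem consists of a connected graph $G=(V,E)$ with non-negative rational edge costs $c$ and node penalties $\pi$. In PCST we look for a tree $T$, with node set $V_T$, that minimizes the *overall cost*
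$$c(T)+\pi(\overline{V_T}),$$
where $\overline X=V-X$ and $\pi(X)=\sum_{v\in X}\pi(v)$. In PCTSP, the graph is complete, the costs satisfy the triangle inequality, and $T$ must be a tour. As usual, a tree or tour may consist of one node, and a tour on two nodes uses its edge twice.

Bienstock et al. [5] gave the first constant factors for these problems. The primal-dual algorithm of Goemans and Williamson [13], which we call GW, achieves a factor of 2 for both. Archer et al. [2] were the first to go below 2, with ratios of about 1.9943 for PCST and 1.9930 for PCTSP. The published version of their work [3] lowers these to 1.9672 and about 1.979.

Better ratios have since been found. For PCST, Ahmadi et al. [1] obtain 1.7994 by a recursive algorithm, and Gholami et al. [11] obtain a Lagrangian-preserving factor below 2. Like [2, 3], both papers analyze the moat-growing process inside GW. For PCTSP, Goemans [12] obtains 1.915 by combining GW with rounding of the natural linear program (LP). His argument is short, but it needs the LP-relative analysis of Christofides' algorithm, and it cannot beat 2 for PCST, whose natural LP has integrality gap 2. Decomposing LP solutions into trees leads to the ratios 1.774 [7], 1.599 [6] and 1.556 [14]. A recent preprint of Alimi [4] goes just below 3/2 using primal-dual growth and discounted joins.

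Our goal is a simple proof of the theorem of [2]. Suppose that the ordinary Steiner tree problem, or ordinary metric TSP, has a polynomial-time $\rho$-approximation with $1\le\rho<2$. We show that the corresponding prize-collecting problem has a polynomial-time $(2-\epsilon)$-approximation, where
$$\epsilon=\frac{(2-\rho)^2}{(2-\rho)^2+16\rho}.$$
With the subroutines used in [2], this gives ratios below 1.992 for PCST and below 1.99 for PCTSP.

The outline is that of Archer et al. [2, 3]. If the optimum pays a noticeable penalty, then GW with reduced penalties already beats 2. Otherwise, we run the $\rho$-approximation on a set of terminals, which must have two properties. The nodes outside it must carry little penalty, and it must be cheap to attach to the unknown optimal solution. Securing these properties is the hard part of [2]. There it takes a modified moat-growing run, a coloring of edge segments, two pruning phases, and a degree count in every epoch.

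Our contribution is the observation that both properties can be obtained from *any path*. Walk along the path, earning a fixed multiple of the penalty at each node and paying for each edge. Take as terminals the nodes at which the balance is at a record high. A run of non-records earns no more than it costs, so the length of the path bounds the penalty of the discarded nodes. A stretch ending at a record earns at least what it costs, so the penalties that the optimum pays cover the cost of attaching the terminals. This is a discrete form of the argument behind F. Riesz's rising sun lemma [15]. We have not found it used for these problems before. It needs no clusters or pruning, and it treats trees and tours alike.

Section 2 gives the algorithm for PCST and derives its guarantee from two lemmas about paths, which are proved in Section 2.1. Section 3 treats PCTSP.

## 2 Prize-collecting Steiner Tree Problem

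We solve the rooted problem, in which the solution must contain a given node $r$. Trying every root then solves the unrooted problem. We may also assume that $G$ is complete and metric, by passing to shortest-path distances. Expanding the edges of a solution back into paths and taking a spanning tree does not increase its overall cost.

Fix an optimal tree $T^*$, let $O$ be its node set, and write
$$C=c(T^*),\qquad P=\pi(\overline O),\qquad OPT=C+P.$$
Let ST be a polynomial-time $\rho$-approximation algorithm for Steiner tree, for a rational constant $1\le\rho<2$. Set
$$\beta=\frac{2}{2-\rho},\qquad \epsilon=\frac1{1+4\rho\beta^2}.\tag{1}$$
This is the $\epsilon$ of the introduction.

The algorithm uses one definition. Let $Q=(v_0,v_1,\dots,v_m)$ be a path with $v_0=r$, and let $Q[j,i]$ denote its subpath from $v_j$ to $v_i$. Given a *rate* $b>0$, define the *balance*
$$f(i)=b\sum_{k=1}^{i}\pi(v_k)-c(Q[0,i]).$$
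We call $v_i$ a *record* if $f(i)\ge f(j)$ for all $j\le i$. In particular, $r$ is a record.

> **PCST-SCAN**
>
> **Input:** A rooted PCST instance.
> **Output:** A tree containing $r$.
>
> 1. Run GW with penalties $\pi/2$. Its tree is the **first solution**.
> 2. Run GW with penalties $\beta\pi$, obtaining a tree $T$ on a node set $S$. List $S$ in depth-first preorder from $r$, obtaining a path $Q$ with $c(Q)\le 2c(T)$.
> 3. Let $R$ be the set of records of $Q$ at rate $b=4\beta$. Run ST with terminal set $R$. Its tree is the **second solution**.
> 4. Return the solution of smaller overall cost.

*Figure 1: The algorithm for PCST. Steps 3 and 4 use the original penalties $\pi$.*

All we need to know about GW is its classical guarantee, which is also the starting point of [2].

**Theorem 1** ([13]; see Theorem 2.1 of [10]). *Given penalties $p\ge0$, GW finds in polynomial time a tree $T$ containing $r$ such that, for every tree $U$ containing $r$,*
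$$c(T)+2p(\overline{V_T})\le 2c(U)+2p(\overline{V_U}).$$

The references give the slightly stronger statement with $2-1/(|V|-1)$ in place of each 2.

**Case I: The optimum pays a large penalty.** Here we use the first solution.

**Lemma 2.** *The first solution has overall cost at most $2C+P$.*

*Proof.* Apply Theorem 1 with $p=\pi/2$ and $U=T^*$. ∎

**Case II: The optimum pays a small penalty.** Here we use the second solution. We state the two facts about records now and prove them in Section 2.1. Both hold for every path $Q$ starting at $r$ and every rate $b>0$. We write $S$ for the node set of $Q$ and $R$ for its set of records.

**Lemma 3.** $\pi(S-R)\le c(Q)/b$.

**Lemma 4.** *For every set $X\subseteq V$ containing $r$, there is a set $F$ of edges of $Q$ with $c(F)\le b\,\pi(\overline X)$ such that every record lies in $X$ or is joined to $X$ by a path in $F$.*

The set $R$ does not depend on $X$. We may therefore take $X=O$ in the analysis, even though the algorithm does not know $O$.

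**Lemma 5.** *The second solution has overall cost at most $(\rho+1/\beta)\,C+(1+4\rho\beta)\,P$.*

*Proof.* Let $F$ be given by Lemma 4 for $X=O$. The graph $T^*\cup F$ connects all of $R$ and costs at most $C+4\beta P$. Hence ST returns a tree of cost at most $\rho(C+4\beta P)$.

This tree contains $R$. By Lemma 3 and $c(Q)\le2c(T)$, its penalty is at most
$$\pi(\overline S)+\pi(S-R)\ \le\ \pi(\overline S)+\frac{c(T)}{2\beta}\ \le\ \frac C\beta+P.\tag{2}$$
The last inequality is Theorem 1 with $p=\beta\pi$ and $U=T^*$, divided by $2\beta$. Adding the two bounds proves the lemma. ∎

The main result follows.

**Theorem 6.** *Given a polynomial-time $\rho$-approximation for Steiner tree with $1\le\rho<2$, PCST-SCAN is a polynomial-time $(2-\epsilon)$-approximation for PCST, with $\epsilon$ as in (1). With the Robins–Zelikovsky algorithm [16], for which we may take $\rho=1.55$, the ratio is below $1.992$.*

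*Proof.* Each step takes polynomial time. If $P\ge\epsilon\,OPT$, then by Lemma 2 the first solution costs at most $2\,OPT-P\le(2-\epsilon)\,OPT$.

Suppose that $P<\epsilon\,OPT$. By (1), we have $\rho+1/\beta=2-1/\beta$ and $4\rho\beta+1/\beta=1/(\beta\epsilon)>1$. Substituting $C=OPT-P$ in Lemma 5, the second solution costs at most
$$\Big(2-\frac1\beta\Big)OPT+\Big(\frac1{\beta\epsilon}-1\Big)P\ \le\ \Big(2-\frac1\beta\Big)OPT+\Big(\frac1\beta-\epsilon\Big)OPT=(2-\epsilon)\,OPT.$$
For $\rho=1.55$ we get $\epsilon=0.2025/25.0025>0.008$. ∎

Taking $\rho=1.39$ from Byrka et al. [8] lowers the ratio to less than $1.984$.

### 2.1 Analysis

Both lemmas come from the following identity, valid for $j\le i$:
$$f(i)-f(j)=b\,\pi(\{v_{j+1},\dots,v_i\})-c(Q[j,i]).\tag{3}$$

**Proof of Lemma 3.** Split $S-R$ into maximal runs of consecutive nodes of $Q$, and let $v_{j+1},\dots,v_i$ be one such run. Then $v_j$ is the last record among $v_0,\dots,v_i$. The maximum of $f$ on $\{0,\dots,i\}$ is attained at a record, and the balance never decreases from one record to the next. Hence $f(i)\le f(j)$, and (3) gives
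$$b\,\pi(\{v_{j+1},\dots,v_i\})\le c(Q[j,i]).$$
The subpaths $Q[j,i]$ of different runs share no edge. Summing over the runs gives $b\,\pi(S-R)\le c(Q)$. ∎

**Proof of Lemma 4.** Cut $Q$ by deleting every edge $v_{k-1}v_k$ with $v_k\in X$. Since $v_0\in X$, each remaining piece begins at a node of $X$ and contains no other node of $X$.

For each piece that contains a record, let $v_j$ be its first node and $v_i$ its last record, and put the edges of $Q[j,i]$ into $F$. This joins every record of the piece to $v_j\in X$. Since $v_i$ is a record, $f(i)\ge f(j)$, and (3) gives
$$c(Q[j,i])\le b\,\pi(\{v_{j+1},\dots,v_i\}).$$
The node sets on the right are pairwise disjoint subsets of $\overline X$. Summing over the pieces gives $c(F)\le b\,\pi(\overline X)$. ∎

## 3 Prize-collecting TSP

We again fix a root $r$. Now $T^*$ is an optimal tour, and $O$, $C$ and $P$ are defined from it as before. Suppose we have a polynomial-time $\rho$-approximation for metric TSP with $1\le\rho<2$, and define $\beta$ and $\epsilon$ by (1).

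The algorithm PCTSP-SCAN is that of Figure 1 with three changes:

- Steps 1 and 2 use the tour version of GW. The path $Q$ follows the tour $T$ from $r$ and omits the closing edge, so $c(Q)\le c(T)$.
- The rate is $b=2\beta$.
- The second solution is the tour that the TSP algorithm finds on the metric restricted to $R$.

The tour version of GW has the same guarantee as the tree version.

**Theorem 7** (Section 4.3.2 of [13]; see inequality (1) of [12]). *Given metric costs and penalties $p\ge0$, GW finds in polynomial time a tour $T$ through $r$ such that, for every tour $U$ through $r$,*
$$c(T)+2p(\overline{V_T})\le 2c(U)+2p(\overline{V_U}).$$

**Lemma 8.** *The two solutions of PCTSP-SCAN satisfy the bounds of Lemmas 2 and 5, respectively.*

*Proof.* For the first solution, apply Theorem 7 with $p=\pi/2$ and $U=T^*$.

For the second, Lemma 4 with $X=O$ gives an edge set $F$ with $c(F)\le2\beta P$. Adding two copies of $F$ to $T^*$ gives a connected multigraph that contains $R$ and has all degrees even. Shortcutting an Euler tour of it gives a tour on exactly $R$ of cost at most $C+4\beta P$. The TSP algorithm therefore pays at most $\rho(C+4\beta P)$.

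Lemma 3 gives $\pi(S-R)\le c(T)/(2\beta)$. Thus the penalty bound (2) holds as before, now by Theorem 7 with $p=\beta\pi$. ∎

The calculation in the proof of Theorem 6 uses only these two bounds, so it applies unchanged. For $\rho=3/2$ we have $\beta=4$ and $\epsilon=1/97$.

**Theorem 9.** *Given a polynomial-time $\rho$-approximation for metric TSP with $1\le\rho<2$, PCTSP-SCAN is a polynomial-time $(2-\epsilon)$-approximation for metric PCTSP, with $\epsilon$ as in (1). With Christofides' $3/2$-approximation [9], the ratio is $2-1/97<1.99$.*

## References

[1] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. Prize-collecting Steiner tree: A 1.79 approximation. In *Proc. 56th STOC*, pages 1641–1652, 2024.

[2] A. Archer, M. Bateni, M. Hajiaghayi, and H. Karloff. A technique for improving approximation algorithms for prize-collecting problems. Manuscript, November 2008.

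[3] A. Archer, M. Bateni, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for prize-collecting Steiner tree and TSP. *SIAM J. Comput.*, 40(2):309–332, 2011.

[4] M. Alimi. Prize-collecting TSP below 3/2. arXiv:2612.37730, 2026.

[5] D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. P. Williamson. A note on the prize collecting traveling salesman problem. *Math. Program.*, 59:413–420, 1993.

[6] J. Blauth, N. Klein, and M. Nägele. A better-than-1.6-approximation for prize-collecting TSP. In *Proc. IPCO*, 2024. arXiv:2308.06254.

[7] J. Blauth and M. Nägele. An improved approximation guarantee for prize-collecting TSP. In *Proc. 55th STOC*, 2023. arXiv:2212.03776.

[8] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM*, 60(1), Article 6, 2013.

[9] N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, GSIA, Carnegie Mellon University, 1976.

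[10] F. A. Chudak, T. Roughgarden, and D. P. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. *Math. Program.*, 100:411–421, 2004.

[11] I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, and C. Yun. A 1.94281-approximation for $k$-MST. arXiv:2612.22839, 2026.

[12] M. X. Goemans. Combining approximation algorithms for the prize-collecting TSP. arXiv:0910.0553, 2009.

[13] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2):296–317, 1995.

[14] H. Li. Approximating prize-collecting TSP below 1.556. arXiv:2609.24944, 2026.

[15] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.*, 7:10–13, 1932.

[16] G. Robins and A. Zelikovsky. Tighter bounds for graph Steiner tree approximation. *SIAM J. Discrete Math.*, 19(1):122–134, 2005.
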